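# Time–Space Lower Bounds for Semiring Parsers that Compute Prefix Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Stolcke's probabilistic Earley parser computes the prefix probabilities of an input of length $l$ with $O(l^2)$ operations per word and a chart of $O(l^2)$ numbers. We show that the chart cannot be made much smaller. The result concerns inputs whose symbols carry likelihoods, and parsers that apply any fixed sequence of additions, multiplications and maximizations to these likelihoods and to nonnegative constants. It uses no complexity assumption.

We exhibit one LL(1) grammar with 16 rules for which the following holds, with $N=\Theta(l/\log l)$. A parser that keeps $s\le N^2/64$ numbers needs $\Omega(N^3)\cdot 2^{\Omega(\log^2(N^2/s))}$ operations a) to compute one prefix probability, even within an arbitrary factor; and b) if it is incremental, in *every* stretch of about $4\log l$ words in the second half of the input. Thus polynomial time requires space $l^{2-o(1)}$, and an incremental parser that shrinks the chart by a polylogarithmic factor slows down from cubic to nearly quartic time.

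Down to logarithmic space, both bounds are optimal up to a factor $l^{o(1)}$ and the constant in the exponent. They extend to Viterbi probabilities, to exact sum-product parsers with data-dependent control, and to division-free floating-point programs that subtract but guarantee bounded relative error.

## 1 Introduction

A stochastic context-free grammar (SCFG) can serve as a left-to-right language model if the probability of each prefix is available as soon as that prefix has been read. The parser of Stolcke (1994) provides this. For a fixed grammar it spends $O(l^2)$ operations on each word and stores $O(l^2)$ forward and inner probabilities. It also accepts input symbols with attached likelihoods, as supplied by a speech recognizer (his footnote 9).

Later prefix parsers improve the dependence on the grammar or simplify the construction (Nowak & Cotterell 2023; Opedal *et al.* 2023; Pasti *et al.* 2026). The chart remains quadratic. Elsewhere in dynamic programming, tables can often be traded for a little recomputation. Sequence alignment runs in linear space at a constant factor in time (Hirschberg 1975), and forward-backward inference runs in logarithmic space at a logarithmic factor (Binder *et al.* 1997). This suggests two questions.

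1. Can a prefix probability be computed in polynomial time and space $O(l^{2-\epsilon})$?
2. Can an incremental parser give up part of its chart at a moderate price?

We answer both for parsers that process likelihoods by semiring operations. Nothing else is assumed about the parser. Its stored numbers need not correspond to spans or Earley states. It may transform the grammar, recompute whatever it likes, and reread past input for free.

The answer to (1) is no: such a parser needs time $l^{\Omega(\log l)}$. The answer to (2) is a threshold. With space $O(l^2)$, all prefix probabilities can be produced incrementally in time $O(l^3)$. With space below a constant times $l^2/\log^2 l$, the time is $\Omega(l^4/\log^4 l)$, because every few words obey the same lower bound as a complete parse. A parser that reports only the last prefix probability has no such jump, and needs time $l^{3+o(1)}$ at that amount of space.

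To our knowledge, no superlinear space bound was known for polynomial-time semiring parsers, incremental or not.

## 2 Overview

Section 3 defines the model. Section 4 gives the grammar and proves the main result, Theorem 1. Section 5 extends it to other tasks and other kinds of arithmetic, and states a matching upper bound. Section 6 discusses earlier work and the limits of the model, and Section 7 concludes. Two proofs from Section 5 are in the appendices. The central argument is in Section 4.5.

**Notation** Logarithms are to base 2. Input positions are numbered from 1 to $l$, and $\Sigma$ is the terminal alphabet. $P(S\overset{*}{\Rightarrow}_L x)$ is the probability that a generated sentence begins with $x$. The letter $s$ is reserved for a space bound, $s\ge1$.

## 3 Parsers as Programs

An input assigns a likelihood $y_{i,a}\ge0$ to each position $i$ and each $a\in\Sigma$. The *$j$th prefix probability* is

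$$P_j(y)=\sum_{x\in\Sigma^j}P(S\overset{*}{\Rightarrow}_L x)\;y_{1,x_1}\cdots y_{j,x_j}.$$

An ordinary string is the case in which one likelihood at each position is 1 and the others are 0.

**Definition 1**

a) A *program* is a sequence of *steps*, numbered $1,2,\ldots$ Each step applies $+$, $\times$ or $\max$ to two operands. An operand is an earlier step, a variable $y_{i,a}$, or a nonnegative constant. The *time* of the program is its number of steps.

b) Step $g$ is *live* at time $\tau$ if $g\le\tau$ and $g$ is an operand of some step after $\tau$. The *space* of the program is the largest number of steps that are live at one time.

c) A step with value $F(y)$ *approximates* $P_j$ if there is a finite $C$ such that $P_j(y)/C\le F(y)\le C\,P_j(y)$ for all $y\ge0$. The factor $C$ may depend on $l$ in any way.

d) A program is *incremental* if it has steps $\tau_1<\cdots<\tau_l$ such that step $\tau_j$ approximates $P_j$, and no step up to $\tau_j$ has an operand $y_{i,a}$ with $i>j$. Steps $\tau_{j-1}+1,\ldots,\tau_j$ are *spent on word $j$*.

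A different program may be used for each $l$. Inputs and constants occupy no space, so precomputed tables such as the left-corner matrix are free. Stolcke's parser, unrolled for length $l$, is an incremental program with $C=1$, time $O(l^3)$ and space $O(l^2)$. The semiring parsers of Goodman (1999) also unroll into programs.

**Definition 2** A *term tree* of step $g$ is a tree whose root is labeled $g$. A node labeled with a $\times$ step has two children, labeled with its operands. A node labeled with any other step has one child, labeled with one of its operands. The leaves are labeled with variables or nonzero constants. The *monomial* of the tree is the product of the variables at its leaves.

**Lemma 1** If step $g$ approximates $P_j$, then the monomials of its term trees are exactly the monomials of $P_j$.

*Proof.* Fix a real vector $\theta$, put $y_{i,a}=\exp(t\,\theta_{i,a})$, and let $t\to\infty$. By induction on the steps, a step with no term tree has value 0. Any other step has value $\Theta(e^{th})$, where $h$ is the largest inner product of $\theta$ with the exponent vector of one of its term trees. The corresponding statement holds for $P_j$ and its monomials. The two maxima must therefore agree for every $\theta$, so the two sets of exponent vectors have the same convex hull.

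The exponent vectors of $P_j$ are vertices of the unit cube. Each of them is a vertex of the hull, and the hull contains no other integer point. Hence the two sets are equal, q.e.d.

## 4 The Lower Bound

### 4.1 The grammar

Let $G$ be the following grammar. Its terminals are the bits $0$ and $1$, the colon, the slash, $\#$, $\diamond$, and the *blank* $\square$. Rules with the same left-hand side have equal probability.

$$
\begin{aligned}
S&\to \square\,S \;\mid\; \#\,U\\
U&\to 0\,U\,0 \;\mid\; 1\,U\,1 \;\mid\; {:}\,X\,{:}\,A\,{:}\\
X&\to 0\,X\,0 \;\mid\; 1\,X\,1 \;\mid\; {:}\,A\,{:}\,X\,{:}\,A\,{:} \;\mid\; \diamond\\
A&\to 0\,A\,0 \;\mid\; 1\,A\,1 \;\mid\; \#\,F\,H\\
F&\to \square\,F \;\mid\; /\\
H&\to \square\,H \;\mid\; \#
\end{aligned}
$$

The rules for each nonterminal begin with distinct terminals, so $G$ is LL(1). Each rule contains its own left-hand side at most once, and otherwise only nonterminals listed further down. Each nonterminal also has a nonrecursive rule. Derivations therefore terminate with probability 1.

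**Theorem 1** Let $b=\lceil\log l\rceil$ and $N=l/(40b)$. Suppose that $1\le s\le N^2/64$, and put

$$\Delta=\log(N^2/s),\qquad T=2^{-35}\,N^3\,2^{\Delta^2/144}.$$

The following hold for the grammar $G$, programs of space at most $s$, and every $j$ with $l/2\le j\le l$.

a) A program with a step that approximates $P_j$ has time at least $T$.

b) An incremental program spends at least $T$ steps on the $4b+2$ words ending with word $j$. Its total time is at least $NT$.

The proof takes up Sections 4.2 to 4.6.

### 4.2 A ladder of constituents

Consider a sentence whose derivation uses the rule $X\to{:}A{:}X{:}A{:}$ exactly $K\ge1$ times. For any sentence, the number of uses is the number of slashes before its unique $\diamond$. The sentence has $2K+1$ slashes, which divide it into segments. From left to right we name them

$$u_1,\ \ldots,\ u_K,\ \text{the center},\ v_K,\ \ldots,\ v_1,\ w .$$

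Write $f,f',f''$ for bit strings, called *fields*. The segments have these forms:

- each $u_k$ and $v_k$ is a *block* $\#f{:}f'{:}f''\#$, with any number of blanks on either side;
- the center is $\#f{:}z\diamond z^R{:}f'\#$, with $z$ a bit string, $z^R$ its reversal, and any number of blanks on either side;
- $w$ is $\#f{:}f'$, preceded by any number of blanks.

The grammar imposes just one further condition, namely that the following *paired* fields be reversals of each other:

- the last field of a segment and the first field of the next (from $A$);
- the middle fields of $u_k$ and $v_k$ (from $X$);
- the first field of $u_1$ and the last field of $w$ (from $U$).

Let $V=\{u_1,\ldots,u_K,v_1,\ldots,v_K\}$. Leaving out the center, the pairings define a graph on $V\cup\{w\}$, the *ladder*. Its edges are $u_ku_{k+1}$, $v_kv_{k+1}$, the *rungs* $u_kv_k$, and the two edges $wu_1$ and $wv_1$.

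```
      u1 --- u2 --- ... --- uK
     / |      |              |
    w  |      |              |
     \ |      |              |
      v1 --- v2 --- ... --- vK
```

We now give each block $m$ possible locations, and make it record its location in its fields. Let $K\ge2$, $b\ge4$, $2\le m\le2^b$ and $j\ge20Kmb$. For $0\le i<m$, let $[i]$ be the pattern consisting of the $b$-bit code of $i$ followed by $b$ arbitrary bits.

**Definition 3** The *template* specifies which symbols are allowed at each of the positions $1,\ldots,j$. It has one part for each segment, in the order above. Consecutive parts are separated by a position that allows only a slash.

a) The part for $v\in V$ consists of $m$ consecutive *slots*. Slot $i$, for $0\le i<m$, has the pattern $\#[i]{:}[i]{:}[i]\#$. Each of its $6b+4$ positions also allows a blank.

b) The center has the pattern $\#[0]{:}\diamond{:}[0]\#$.

c) The part for $w$ consists of blanks followed by the pattern $\#[0]{:}[0]$. This pattern, the *window*, occupies the last $4b+2$ positions.

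Apart from the blanks in (c), the template has length $2Km(6b+4)+8b+2K+8\le20Kmb$. The number of those blanks can thus be chosen to make the length $j$.

The *variables of* $v\in V$ are the $y_{i,0}$ and $y_{i,1}$ with $i$ in a slot of $v$. The variables of $w$ are the $y_{i,0}$ and $y_{i,1}$ with $i$ in the window. A *placement* is a map $\phi:V\to\{0,\ldots,m-1\}$.

**Lemma 2** The strings that fit the template and have nonzero prefix probability correspond one-to-one to the placements, and each is a complete sentence. Let $M_v(\phi)$ be the product of the variables of $v$ in the monomial of the string for $\phi$. Then:

a) $M_v(\phi)$ has degree $6b$ for $v\in V$, and $M_w(\phi)$ has degree $4b$;

b) for $v\in V$, any single variable of $M_v(\phi)$ determines $\phi(v)$;

c) if $v\in V$ is adjacent to $v'$ in the ladder, then $M_{v'}(\phi)$ determines $\phi(v)$.

*Proof.* Suppose a string fits the template and is a prefix of a sentence. It has $K$ slashes before $\diamond$, so the sentence has the form described above. The part for each $v\in V$ therefore contains exactly one block.

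The opening $\#$ of a block is followed by a bit or a colon. It must be the first position of a slot, since the last position of a slot can be followed only by $\#$, a blank or a slash. A block contains no blanks, so it fills exactly that slot. Let $\phi(v)$ be the number of the slot.

Each field in a slot now has length $2b$. So does the last field of the sentence, which is paired with the first field of $u_1$. The sentence therefore ends at position $j$. The template prescribes the first half of every field, and the second half must be the reversed first half of the paired field. Hence $\phi$ determines the string. Conversely, filling in the fields in this way gives a sentence for every $\phi$.

Claim (a) counts the bits in the fields. Claim (b) holds because each variable of $v$ lies in one slot. Claim (c) holds because a field of $v'$ ends with the reversed code of $\phi(v)$, q.e.d.

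### 4.3 What a step determines

Fix a program and a step that approximates $P_j$. Call a term tree of this step *admissible* if, for each of its leaves $y_{i,a}$, the template allows $a$ at position $i$. By Lemmas 1 and 2, the monomial of every admissible tree belongs to a placement, and every placement has an admissible tree. Choose one such tree $t_\phi$ for each $\phi$. No variable occurs twice in it.

**Definition 4** Let $\nu$ be a node of $t_\phi$, and let $v$ be a vertex of the ladder.

a) The vertex $v$ is *inside* $\nu$ if all variables of $M_v(\phi)$ occur in the subtree at $\nu$. It is *outside* if none do, and *divided* otherwise.

b) The *boundary* of $\nu$ consists of the divided vertices, together with both ends of every edge that joins an inside vertex to an outside vertex.

c) A placement $\phi$ *uses* a label (a step, variable or constant) if that label occurs in $t_\phi$. The label *fixes* $v\in V$ if all placements that use it agree on $v$.

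**Lemma 3** The label of a node fixes every vertex of $V$ in the boundary of that node.

*Proof.* Let $\nu$ in $t_\phi$ and $\nu'$ in $t_\psi$ have the same label. In $t_\psi$, replace the subtree at $\nu'$ by the subtree at $\nu$. The result is an admissible tree, so it belongs to some placement $\chi$. By Lemma 2(a), the two subtrees contain equally many variables of each vertex. Every vertex thus has the same status at $\nu$ as at $\nu'$.

If $v\in V$ is divided, then $M_v(\chi)$ shares a variable with $M_v(\phi)$ and a variable with $M_v(\psi)$. Lemma 2(b) gives $\phi(v)=\chi(v)=\psi(v)$.

Now let an edge join an inside vertex $v$ to an outside vertex $v'$. Then $M_v(\chi)=M_v(\phi)$. By Lemma 2(b,c), $\chi$ agrees with $\phi$ on those ends of the edge that lie in $V$. Likewise $M_{v'}(\chi)=M_{v'}(\psi)$, so $\chi$ agrees with $\psi$ on them, q.e.d.

### 4.4 Sections and their cores

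A *section* is the set of vertices of two or more consecutive rungs. It remains connected when any one vertex is deleted, and each of its vertices has at least two neighbors in it. We next locate the part of a term tree in which a section is assembled.

**Definition 5** Let $B$ be a section and $\nu$ a node of $t_\phi$.

a) The node is *light* on $B$ if no vertex of $B$ is inside and at most one is divided.

b) It is *heavy* on $B$ if no vertex of $B$ is outside and at most one is divided.

c) It is *split* on $B$ if it is neither light nor heavy.

d) The *$B$-core* of $t_\phi$ is the set of nodes that are not light and have no heavy child.

Leaves are light, so every node in a core is labeled with a step.

**Lemma 4**

a) The label of a node that is split on $B$ fixes two vertices of $B$.

b) The $B$-core is a nonempty connected part of $t_\phi$. All its nodes except the topmost are split.

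c) If $B'\subseteq B$ are sections, the $B'$-core is contained in the $B$-core.

*Proof.* (a) By Lemma 3 it suffices to find two boundary vertices in $B$. If two vertices are divided, we are done. Otherwise $B$ has both an inside and an outside vertex. Its undivided vertices form a connected graph, so some edge of $B$ joins an inside vertex to an outside one.

(b) Descendants of light nodes are light, and ancestors of heavy nodes are heavy. A node whose subtree is disjoint from that of a heavy node is light. The root is heavy, so the heavy nodes form a path from the root to some node $\nu$. The core consists of $\nu$ and those of its descendants that are not light. These descendants are split, and the parent of each is again in the core.

(c) A node that is light on $B$ is light on $B'$, and a node that is heavy on $B$ is heavy on $B'$, q.e.d.

**Lemma 5** Every $B$-core contains a node whose step fixes three vertices of $B$.

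*Proof.* Let $\nu$ be a lowest node that has some vertex $v\in B$ inside. It is not a leaf, and it cannot have just one child, so its step is a product. Its children have no vertex of $B$ inside. Hence $\nu$ is in the core.

The vertex $v$ is divided at both children. Let $v'$ be a neighbor of $v$ in $B$. Either $v'$ is divided at a child, or it is outside both children and therefore outside $\nu$. In the first case it is in the boundary of that child, and in the second it is in the boundary of $\nu$.

A placement that uses a product step uses both its operands, so the step fixes whatever they fix. By Lemma 3, the step of $\nu$ fixes $v$ and all its neighbors in $B$, q.e.d.

A step that fixes three vertices is used by at most a fraction $m^{-3}$ of the placements. Lemma 5 therefore gives time at least $m^3$, whatever the space.

### 4.5 Coping with recomputation

A core that is partly computed at a given moment has a split node live at that moment. The step of that node fixes two vertices, so it serves at most a fraction $m^{-2}$ of the placements. If $s$ is much smaller than $m^2$, we can interrupt the program at many moments and find that most cores lie entirely between two interruptions.

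We would like to keep the most popular time interval and repeat. However, the placements handled in that interval may be concentrated on a few values at some vertices. The proof below gives up such vertices, and shows that this is needed at most once per round on average.

**Lemma 6** Let $r\ge0$, $R\ge1$, $b\ge4$ and $m$ be integers. Put $K=2\cdot4^r$, and suppose that

$$2R\sqrt s\le m\le2^b,\qquad 20Kmb\le j\le l .$$

a) A program of space at most $s$ with a step that approximates $P_j$ has at least $m^3R^{r-1}/4$ steps.

b) An incremental program of space at most $s$ spends at least that many steps on the $4b+2$ words ending with word $j$.

*Proof.* We maintain a nonempty set $\Phi$ of placements, a set $Z\subseteq V$ on which they all agree, a section $B$ disjoint from $Z$, and an interval $I$ of steps. The invariant is:

$$\text{for every }\phi\in\Phi,\text{ all steps in the }B\text{-core of }t_\phi\text{ lie in }I.\tag{1}$$

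The *density* is $\rho=|\Phi|/m^{2K-|Z|}$. It is always at most 1.

*Initialization.* Let $Z=\emptyset$ and $B=V$. For (a), let $I=I_0$ be the set of all steps and let $\Phi$ contain all placements.

For (b), take the trees $t_\phi$ to be rooted at step $\tau_j$. Put $\tau=\tau_{j-4b-2}$ and $I=I_0=\{\tau+1,\ldots,\tau_j\}$. Discard every placement that uses a step which is live at time $\tau$ and fixes two vertices. This removes at most a fraction $s/m^2\le1/4$ of the placements. Let $\Phi$ be the rest.

To check (1), suppose that the core of $t_\phi$ has a node whose step is at most $\tau$. Follow the path from this node toward the root, and let $\nu$ be the last node on it whose step is at most $\tau$. That step is live at time $\tau$, and $\nu$ is not light.

- If $\nu$ is split, its step fixes two vertices by Lemma 4(a).
- If $\nu$ is heavy, each of $u_1,v_1$ is divided or inside. Their neighbor $w$ is outside, because the window has not yet been read. So both are in the boundary of $\nu$, and its step fixes both.

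In either case $\phi$ was discarded. Thus (1) holds initially for both (a) and (b), with $\rho\ge1/2$.

We now apply two operations.

*Pinning.* Suppose there is a set $Y\subseteq B$ of two or three vertices, and an assignment to $Y$ that is shared by more than a fraction $2R\,m^{-|Y|}$ of $\Phi$. Keep only the placements with that assignment. Add $Y$ to $Z$, and replace $B$ by its longest run of consecutive rungs that avoids $Y$.

This multiplies the density by more than $2R$. If $B$ had $k$ rungs, the new run has $k'\ge(k-3)/4$ rungs, so $k'+1\ge(k+1)/4$. Provided that $k'\ge2$, which we verify below, Lemma 4(c) preserves (1).

*Cutting.* This is applied only when pinning is impossible. Divide $I$ into $R$ consecutive pieces of length at most $\lceil|I|/R\rceil$. At most $(R-1)s$ steps are live at one or more of the dividing times. Among these, consider the steps that fix two vertices of $B$, and discard all placements that use one of them. Since pinning is impossible, the fraction of $\Phi$ discarded is at most

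$$(R-1)\,s\cdot\frac{2R}{m^2}\le\frac12 .$$

The core of each remaining placement lies within one piece. Otherwise, by Lemma 4(b), some split node and its parent would lie in different pieces. The step of that node would be live at a dividing time, and would fix two vertices of $B$ by Lemma 4(a).

Replace $I$ by the piece that contains the most cores, and keep only the corresponding placements. This preserves (1) and divides the density by at most $2R$.

*Counting the operations.* Pin whenever possible, and otherwise cut. Stop when $r$ cuts have been made and pinning is impossible. After $c$ cuts and $p\ge1$ pins,

$$1\ge\rho>\tfrac12\,(2R)^{p-c}.$$

Since $2R\ge2$, this forces $p\le c\le r$ at every stage. The process therefore stops. The number $k$ of rungs of $B$ always satisfies $k+1\ge(K+1)/4^r>2$, so $B$ remains a section.

At the end, Lemma 5 and (1) show that every $\phi\in\Phi$ uses a step in $I$ that fixes three vertices of $B$. Pinning is impossible, so each such step is used by at most a fraction $2R/m^3$ of $\Phi$. Consequently

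$$\frac{m^3}{2R}\le|I|\le\left\lceil\frac{|I_0|}{R^r}\right\rceil<\frac{|I_0|}{R^r}+1 .$$

As $m\ge2R$, we have $m^3/(4R)\ge1$. It follows that $|I_0|\ge m^3R^{r-1}/4$, q.e.d.

### 4.6 Scaling with input length

*Proof of Theorem 1.* The hypotheses give $N\ge8$, hence $b\ge4$, and $\Delta\ge6$. Choose

$$r=\lfloor\Delta/6\rfloor-1,\qquad R=2^r,\qquad K=2\cdot4^r,\qquad m=\lfloor N/K\rfloor .$$

Then $N/\sqrt s=2^{\Delta/2}\ge8^{r+1}$, so $N/K\ge4R\sqrt s$ and $m\ge N/(2K)\ge2R\sqrt s$. Also $m\le2^b$ and $20Kmb\le20Nb=l/2\le j$. Lemma 6 applies, and gives at least

$$\frac{m^3R^{r-1}}{4}\ge N^3\,2^{r^2-7r-8}\ge N^3\,2^{r^2/2-33}$$

steps. From $2r^2+8\ge(r+2)^2\ge\Delta^2/36$ we get $r^2/2\ge\Delta^2/144-2$. The number of steps is therefore at least $T$.

For the total in (b), take $j=l,\ l-(4b+2),\ l-2(4b+2),\ldots$ as long as $j\ge l/2$. This gives at least $l/(8b+4)\ge N$ disjoint stretches of words, q.e.d.

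### 4.7 Summary

Solving the bounds of Theorem 1 for $s$ gives the following.

**Corollary 1** Consider programs that approximate $P_l$ for the grammar $G$.

a) Space $O(l^{2-\epsilon})$, for fixed $\epsilon>0$, requires time $l^{\Omega(\log l)}$.

b) Polynomial time requires space $l^2/2^{O(\sqrt{\log l})}$.

c) Time $O(l^3)$ requires space $l^2/(\log l)^{2+o(1)}$.

d) For incremental programs, time $o(l^4/\log^4l)$ requires space $\Omega(l^2/\log^2l)$.

In addition, Lemma 5 with $K=2$ and $m=\lfloor N/2\rfloor$ gives time $\Omega(l^3/\log^3l)$ for any amount of space. In this model, Stolcke's parser is thus optimal in time up to a polylogarithmic factor, and no parser as fast can save more than a polylogarithmic factor in space.

## 5 Extensions

### 5.1 Sentence and Viterbi probabilities

Replace the prefix probabilities in the definition of $P_j$ by sentence probabilities. Lemma 1 still holds, because it needs only a multilinear polynomial with nonnegative coefficients. Lemma 2 still holds, because its strings are complete sentences. Hence Theorem 1 holds for sentence probabilities.

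Since $G$ is unambiguous, the probability of the Viterbi parse is the largest term of the sentence polynomial. It approximates that polynomial with $C=|\Sigma|^j$. So the theorem holds for Viterbi probabilities too.

### 5.2 Subtraction in floating-point arithmetic

Prefix probabilities are typically tiny and are used through their ratios, so it is their relative error that matters. Subtraction does not help a program that must control this error.

A *floating-point program* has operations $+$, $-$ and $\times$, and arbitrary real constants. The result of each step $g$ is multiplied by $1+\delta_g$, where the rounding errors $\delta_g$ range independently over $[-\eta,\eta]$ for some $\eta>0$. A step approximates $P_j$ if the inequalities of Definition 1(c) hold for all $y\ge0$ and all such rounding errors.

**Theorem 2** Theorem 1 holds for floating-point programs, however small $\eta$ is.

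The proof is in Appendix A.

### 5.3 Data-dependent control

Suppose a parser decides what to compute by inspecting its input in any way it likes, at no cost. We require that its arithmetic on each input be a program using $+$ and $\times$, with nonnegative constants from a fixed countable set, and that its answers on that input be exact.

There are countably many such programs. If an output polynomial of one of them differs from the required $P_j$, the program is exact only on a set of measure zero. So on almost every input, the parser executes a program that is exact on *all* inputs. Theorem 1 applies to that execution.

### 5.4 Ordinary strings

Likelihoods also arise from a lexicon. Turn each terminal $a$ of $G$ into a preterminal. Let it produce the $i$th of $l$ distinct words with probability $y_{i,a}$, and a further word with the remaining probability. The sentence consisting of the $l$ words in order has prefix probabilities $P_j(y)$.

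A program using $+$ and $\times$ that is exact for all such lexicons is exact on an open set, and hence everywhere. The bounds therefore apply to ordinary strings when the lexical probabilities of the words read are the program's variables. In this reading the syntactic rules are fixed, while the vocabulary grows with $l$.

### 5.5 A matching parser

Standard methods show that Theorem 1 has the right form.

**Theorem 3** Fix a proper, consistent SCFG in Chomsky normal form without useless nonterminals, and let $\log l\le s\le l^2/2$. For each $j\le l$, a program using $+$ and $\times$ computes $P_j$ exactly, in space $O(s)$ and time $l^3\,2^{O(\log^2(l^2/s))}$. Running these programs in turn gives an incremental program with space $O(s)$ and time $l^4\,2^{O(\log^2(l^2/s))}$.

The proof is in Appendix B. The theorem applies to $G$, which has no null or unit productions and can be binarized directly.

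We have $\log(l^2/s)=\Delta+O(\log\log l)$. So when $s$ lies between a sufficiently large multiple of $\log l$ and $N^2/64$, the optimal time for $G$ is

$$l^{3\pm o(1)}\,2^{\Theta(\Delta^2)}\ \text{ for }P_l\text{ alone},\qquad l^{4\pm o(1)}\,2^{\Theta(\Delta^2)}\ \text{ for incremental parsing}.$$

Table 1 shows three cases.

| Space | $P_l$ alone | All $P_j$, incrementally |
|---|---|---|
| full chart, $O(l^2)$ | $l^{3\pm o(1)}$ | $l^{3\pm o(1)}$ |
| $l^2/\log^3 l$ | $l^{3\pm o(1)}$ | $l^{4\pm o(1)}$ |
| $l^{2-\epsilon}$, with $0<\epsilon<2$ fixed | $l^{\Theta(\log l)}$ | $l^{\Theta(\log l)}$ |

Table 1: Optimal time of programs for the prefix probabilities of $G$.

## 6 Discussion

### 6.1 Relation to lower bounds for parsing

Lee (2002) reduces Boolean matrix multiplication to parsing, and Abboud *et al.* (2015) reduce clique detection to recognition with a fixed grammar. These bounds are conditional and concern time only. Writing vertex names into a string for the grammar to compare is a device we take from such reductions.

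Gallaire (1969) proves an unconditional time bound of $\Omega(l^2/\log l)$ for recognition by on-line Turing machines. Alpay & Senturk (2026) obtain quadratic work per token for engines that must keep all parse structure retrievable. Theorem 1(b) makes no such demand, since the parser outputs only one number per word.

### 6.2 Relation to monotone computation

The exchange of subtrees in Lemma 3 is the classical method of Jerrum & Snir (1982). Facts like Lemma 1 are standard for tropical circuits (Jukna 2015). Komarath *et al.* (2020) show that the monotone circuit and formula sizes of graph homomorphism polynomials are governed by treewidth and treedepth. Lemma 5 corresponds to their circuit bound for treewidth two, and our number of rounds reflects the logarithmic treedepth of a ladder. Their lower bounds do not involve a space parameter.

Arvind *et al.* (2009) prove lower bounds for monotone circuits of constant width. Here the number of stored values is allowed to be nearly the square of the number of variables.

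Miller (1975) showed that strong numerical stability forces matrix multiplication to take cubic time. Theorem 2 follows the same idea.

### 6.3 Other related work

Tompa (1982) proved that two particular transitive closure algorithms have no implementation in polynomial time and sublinear space. For directed reachability on $n$ vertices, Barnes *et al.* (1998) achieve polynomial time in space $n/2^{\Theta(\sqrt{\log n})}$. Edmonds *et al.* (1999) prove a lower bound for jumping automata on graphs, of the same shape as Theorem 1(a).

Recursive division of time into epochs, with attention to what is stored at their ends, is used by Beame *et al.* (2016) for resolution proofs. Fixing coordinates to restore density comes from communication complexity (Göös *et al.* 2016). Section 4.5 combines these two ideas for arithmetic programs. We know of no earlier counterpart to Theorem 1(b).

Eddy (2002) reduces the memory used to align a sequence to a profile SCFG. His saving is in the factor that depends on the grammar, and the quadratic dependence on the sequence length remains.

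### 6.4 Limits of the model

The bounds do not cover division, exact arithmetic with subtraction, or operations on the bits of numbers. They also do not cover parsers that are both approximate and data-dependent, such as beam search and sampling. Some restriction is needed for the cubic time bound, since exact subtraction permits the use of fast matrix multiplication (Valiant 1975).

The likelihoods must be variables. If both the string and all probabilities are fixed, a program can simply contain the answer as a constant. Indeed, $G$ can be parsed in linear time on an ordinary string over its seven terminals. The example shows that the speed of Earley parsing on deterministic grammars does not survive uncertainty in the input.

## 7 Conclusions

For semiring parsers working on symbol likelihoods, the quadratic chart is close to necessary. Space $l^{2-\epsilon}$ costs superpolynomial time. For incremental parsers, even a polylogarithmic saving costs nearly a factor of $l$. Below that threshold, parsing each prefix from scratch is optimal up to a factor $l^{o(1)}$ and the constant in the exponent of the trade-off.

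Three questions remain open: where exactly the threshold lies between $l^2/\log^2l$ and $l^2$, how it scales with the number of nonterminals, and whether division can lower it.

## A Appendix: Floating-Point Programs

The proof of Theorem 1 uses the meaning of the operations only through Lemma 1. It therefore suffices to prove that lemma for floating-point programs, treating $-$ like $+$ in Definition 2.

Regard the value of a step as a polynomial in $y$ whose coefficients are polynomials in the rounding errors. First replace every step whose value is identically zero by $0+0$. This changes no value and does not increase time or space.

The *Newton polytope* of a polynomial is the convex hull of its exponent vectors. We claim that the Newton polytope of each step is the convex hull of the exponent vectors of its term trees. For a zero step, both are empty. For the others we use induction.

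The coefficients lie in an integral domain, so the Newton polytope of a product is the Minkowski sum of those of its factors. This settles product steps.

For a nonzero step $(p\pm q)(1+\delta_g)$, it suffices to show that no monomial of $p$ or $q$ disappears. This is clear if $p$ and $q$ are the same operand, or if neither is a step. Otherwise we may assume by symmetry that $p$ is a step, and that $q$ is an earlier step, a variable or a constant. Every coefficient of $p$ is then divisible by $1+\delta_p$, while $q$ does not depend on $\delta_p$. Suppose a coefficient of $p\pm q$ vanishes identically. Setting $\delta_p=-1$ shows that the corresponding coefficient of $q$ is zero, and hence so is that of $p$. The claim follows.

Now take a step that approximates $P_j$. Choose rounding errors in $[-\eta,\eta]$ at which none of its finitely many nonzero coefficients vanishes. This gives a real polynomial $F(y)$ with the same Newton polytope.

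Let $\theta$ have distinct inner products with the exponent vectors of $F$, and let $h$ be the largest of them. At $y_{i,a}=\exp(t\,\theta_{i,a})$ we have $|F|=\Theta(e^{th})$ as $t\to\infty$. So $h$ equals the corresponding maximum for $P_j$. Such vectors $\theta$ are dense, and hence $F$ and $P_j$ have the same Newton polytope. The last paragraph of the proof of Lemma 1 completes the argument, q.e.d.

## B Appendix: Parsing with a Small Chart

We prove Theorem 3 by applying the tree-balancing method of Lewis *et al.* (1965) and Valiant *et al.* (1983) to square tiles of the chart.

### B.1 Prefix probabilities as inner weights

Let $R_L$ be the reflexive, transitive closure of the probabilistic left-corner relation, which exists under the hypotheses of the theorem (Stolcke 1994, Appendix A). For each nonterminal $X$, add a nonterminal $X'$ with the weighted rules

$$X'\to YZ'\quad\Big[\sum_WR_L(X,W)\,P(W\to YZ)\Big],\qquad X'\to a\quad\Big[\sum_WR_L(X,W)\,P(W\to a)\Big].$$

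These rules express the recurrence of Jelinek & Lafferty (1991), so $P_j$ is the inner weight of $S'$ over the first $j$ positions.

Let $\gamma(i,k)$ be the vector of inner weights between boundaries $i$ and $k$, where $0\le i<k\le j$. The entries of $\gamma(i,i+1)$ are nonnegative linear forms in the likelihoods. For longer spans,

$$\gamma(i,k)=\sum_{i<d<k}\gamma(i,d)*\gamma(d,k),\tag{2}$$

where $*$ is a fixed bilinear operation with nonnegative coefficients.

### B.2 Tiles

Divide the boundaries $0,\ldots,j$ into $q$ consecutive nonempty groups of size at most $h=\lceil(j+1)/q\rceil$, where $2\le q\le j+1$. For an interval $J=[p,p']$ of group numbers, the *tile* $\Gamma_J$ is the array of all $\gamma(i,k)$ with $i$ in group $p$ and $k$ in group $p'$. Put $|J|=p'-p$.

Call a computation *local* if it takes time $O(h^3)$ and space $O(h^2)$. By (2), tiles with $|J|\le1$ can be computed locally from the input.

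For $|J|\ge2$, separate the terms of (2) according to the group that contains $d$. The groups strictly between $p$ and $p'$ contribute the array

$$E=\sum_{p<c<p'}\Gamma_{[p,c]}*\Gamma_{[c,p']},$$

where $*$ is extended to arrays as a matrix product. Each remaining term multiplies an entry of $\Gamma_J$ for a shorter span by an entry of $\Gamma_{[p,p]}$ or $\Gamma_{[p',p']}$. Solving in order of span length gives $\Gamma_J=\Lambda_J(E)$, where $\Lambda_J$ is linear in $E$. The map $\Lambda_J$ can be applied locally, using only $+$ and $\times$.

For $J_1=[p,c]$ and $J_2=[c,p']$, write $J_1J_2=[p,p']$. For arrays $D_1,D_2$ of the corresponding shapes, put $D_1\circ D_2=\Lambda_{J_1J_2}(D_1*D_2)$. This operation is bilinear and local, and

$$\Gamma_J=\sum_{J=J_1J_2}\Gamma_{J_1}\circ\Gamma_{J_2},$$

where $|J_1|,|J_2|\ge1$. Hence $\Gamma_J$ is a sum over all binary trees whose leaves are the unit intervals of $J$.

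### B.3 Balanced evaluation

For $J'\subseteq J$, let $\Gamma_J[J'\leftarrow D]$ be the corresponding sum over trees in which $J'$ is a single special leaf with value $D$. It is linear in $D$. Define its *size* to be $|J|-|J'|$, and the size of $\Gamma_J$ to be $|J|$. At size 0 its value is $D$.

If $n=|J|\ge2$, each tree has a unique lowest node with more than $n/2$ leaves. Grouping the trees by this node and its children gives

$$\Gamma_J=\sum\Gamma_J\big[J_1J_2\leftarrow\Gamma_{J_1}\circ\Gamma_{J_2}\big].\tag{3}$$

The sum is over adjacent $J_1,J_2\subseteq J$ with $|J_1|,|J_2|\le n/2<|J_1|+|J_2|$.

Similarly, let $n=|J|-|J'|\ge1$. The special leaf has a unique lowest ancestor with more than $n/2$ ordinary leaves, so

$$\Gamma_J[J'\leftarrow D]=\sum\Gamma_J\big[J_1J_2\leftarrow\Gamma_{J_1}[J'\leftarrow D]\circ\Gamma_{J_2}\big]+\text{mirror terms}.\tag{4}$$

Here $J'\subseteq J_1$ and $|J_1|-|J'|\le n/2<|J_1|+|J_2|-|J'|$. The mirror terms have $J'\subseteq J_2$ instead.

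Evaluate (3) and (4) recursively, one term at a time. Every call in (3) has size at most $n/2$. So does every call in (4), except for one plain tile of size at most $n$, which is local or is evaluated by (3). The size thus halves within two levels, and the recursion has depth $O(\log q)$. Each call holds $O(1)$ arrays and makes $O(q^3)$ further calls and local computations. The tile $\Gamma_{[1,q]}$, which contains $P_j$, is obtained in time $h^3q^{O(\log q)}$ and space $O(h^2\log q)$.

Take $q=\min(j+1,\lceil l^2/s\rceil)$. If $q=j+1$, then $h=1$ and the space is $O(\log l)=O(s)$. Otherwise $h=O(l/q)$ and the space is $O(l^2/q)=O(s)$. In both cases the time is $l^3\,2^{O(\log^2(l^2/s))}$, q.e.d.
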